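# A short proof that interval minmax regret selection is polynomially solvable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider choosing $p$ out of $m$ elements with uncertain weights so as to minimize the worst-case regret. Let $1\le p<m$ and $k=\min\{p,m-p\}$. Averbakh proved that the problem can be solved in $O(k^2m)$ time when the weights range independently over given intervals. We derive this theorem from one inequality and one count. The proof uses neither interchange arguments nor linear programming, and it treats all $p$ and all ties at once. With linear-time selection it gives Conde's bound $O(km)$, and an optional refinement gives $O(m+k\log k)$. We also shorten the proof that the problem with two explicitly listed scenarios is NP-hard.

**Key words.** minmax regret – selection problem – polynomial algorithm – complexity

## 1. Introduction

When the weights in a combinatorial optimization problem are uncertain, a solution can be judged by its largest regret, that is, by the most it can lose against a solution chosen with the weights known. Minimizing this quantity is NP-hard for most classical problems, whether the possible scenarios are listed explicitly or described by intervals [1, 9].

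The selection of $p$ elements out of $m$ is an exception. Put $k=\min\{p,m-p\}$. The main theorem of Averbakh [2, Theorem 3] states that the interval version can be solved in $O(k^2m)$ time. The same paper shows that the version with two scenarios is NP-hard. The proof of the main theorem divides the elements into six classes, orders the classes by three interchange arguments, and guesses a threshold and a cardinality. It assumes distinct bounds, and it handles $p>m/2$ through a complementary problem. Conde [5] later lowered the running time to $O(km)$.

The simplest earlier argument known to us uses linear programming. It is set out by Goerigk and Khosravi [8, Sects. 4.1.1 and 4.1.3]; see [7] for an extension. One identifies a worst-case scenario, replaces the inner selection problem by its integral linear relaxation, and dualizes. One then eliminates all dual variables but one, and restricts the last to the breakpoints of a piecewise linear function. This leaves $O(m)$ ordinary selection problems and takes $O(m^2)$ time. Further pruning is needed to reach Averbakh's bound when $p$ or $m-p$ is small. As we recall it, Conde's algorithm follows this route with such pruning. We have not rechecked his text, so the comparison below is with [2] and [8].

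Our proof keeps the threshold that these arguments share. The scenario and threshold chosen in Lemma 1 appear in [2], which also has a candidate set of size $O(k)$. Our function $H$ is the dual objective of [8], rearranged. Enumerating one threshold and solving a deterministic problem for each value is also the method of Bertsimas and Sim [3]. The simplifications are the following:

1) A single termwise inequality, with its case of equality, replaces the worst-case scenario lemma, the relaxation, the duality theorem and the breakpoint argument. No property of an optimal solution has to be established.

2) A count places the threshold within $k+1$ positions of position $2p$ in the merged list of all interval bounds. The count holds for every $p$ and allows ties, so no complementary problem or perturbation is needed.

3) The proof of the bound $O(k^2m)$ invokes no outside result, not even linear-time selection.

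4) The NP-hardness reduction needs no auxiliary elements or large weights.

Section 2 fixes the notation. Section 3 proves the main theorem and then gives the faster implementation. Section 4 treats listed scenarios.

## 2. Notation and definitions

We mostly follow the notation of [2]. Let $E$ be a set of $m$ elements, let $1\le p<m$, and let $A$ be the family of all $p$-element subsets of $E$. With $k=\min\{p,m-p\}$, any $X,Y\in A$ satisfy

$$|X\setminus Y|=|Y\setminus X|\le k, \tag{1}$$

since $|X|=|Y|$ and $X\setminus Y$ lies in both $X$ and $E\setminus Y$.

A *scenario* $S$ gives each $e\in E$ a real weight $w_e^S$. Write $F(S,X)=\sum_{e\in X}w_e^S$. For a set $SS$ of possible scenarios, the *worst-case regret* of $X\in A$ is

$$Z(X)=\max_{S\in SS}\ \max_{Y\in A}\ \bigl(F(S,X)-F(S,Y)\bigr).$$

**Problem ROB.** Minimize $Z(X)$ over $X\in A$.

We write $(a)_+=\max\{a,0\}$. Arithmetic operations and comparisons take unit time. *Linear-time selection* is the result of [4] that, for any $j$, the $j$ smallest of $n$ numbers can be found in $O(n)$ time.

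## 3. The case of interval uncertainty

In **Problem ROB1**, the set $SS$ is the product of given intervals $[w_e^-,w_e^+]$, $e\in E$. Bounds may coincide. Let $z_1\le\dots\le z_{2m}$ be the list of all lower and upper bounds, with repetitions, and put

$$T=\{z_{2p-k},\ \dots,\ z_{2p+k+1}\}.$$

These indices lie between $1$ and $2m$, and $|T|\le 2k+2$. For $X\in A$ and real $t$, define

$$H(X,t)=\sum_{e\in X}(w_e^+-t)_+\ +\sum_{e\in E\setminus X}(t-w_e^-)_+ .$$

Thus a chosen element pays for how far its weight can rise above $t$, and a rejected element pays for how far its weight can fall below $t$.

**Lemma 1.** *In Problem ROB1, $Z(X)=\min_{t\in T}H(X,t)$ for every $X\in A$.*

*Proof.* By (1), for all $S\in SS$, $Y\in A$ and real $t$,

$$F(S,X)-F(S,Y)=\sum_{e\in X\setminus Y}(w_e^S-t)+\sum_{e\in Y\setminus X}(t-w_e^S)\ \le\ H(X,t). \tag{2}$$

Hence $Z(X)\le H(X,t)$ for all $t$, and it suffices to attain equality in (2) with $t\in T$.

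Let $S$ take the upper bounds on $X$ and the lower bounds elsewhere. Let $Y$ consist of $p$ lightest elements under $S$, and let $t$ be the largest weight in $Y$. Then $w_e^S\le t$ on $Y$ and $w_e^S\ge t$ outside $Y$. So each term of the two sums in (2) is nonnegative and equals the corresponding term of $H(X,t)$. The other terms of $H(X,t)$, those of $X\cap Y$ and of $E\setminus(X\cup Y)$, are zero. Equality holds.

It remains to locate $t$, which is one of the bounds. The lower bounds on $Y$ and the upper bounds on $X\cap Y$ are at most $t$. By (1) there are at least $2p-k$ of them, so $t\ge z_{2p-k}$. The upper bounds outside $Y$ and the lower bounds outside $X\cup Y$ are at least $t$. There are at least $2(m-p)-k$ of them, so $t\le z_{2p+k+1}$. Thus $t\in T$. □

**Algorithm 1.** For each $t\in T$, let $X_t$ consist of $p$ elements with the smallest *costs*

$$c_e(t)=(w_e^+-t)_+-(t-w_e^-)_+ ,$$

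with ties broken arbitrarily. Output a set $X_t$ for which $H(X_t,t)$ is least.

**Theorem 1** (Averbakh [2]; second bound, Conde [5]). *Problem ROB1 can be solved in $O(k^2m)$ time, and in $O(km)$ time using linear-time selection.*

*Proof.* We have

$$H(X,t)=\sum_{e\in X}c_e(t)+\sum_{e\in E}(t-w_e^-)_+ .$$

The last sum does not depend on $X$, so $X_t$ minimizes $H(\cdot,t)$. Algorithm 1 therefore minimizes $H$ over $A\times T$, and by Lemma 1 its output minimizes $Z$.

The set $T$ lies among the $3k+1$ smallest bounds if $k=p$, and among the $3k+1$ largest if $k=m-p$. It is found by that many scans of the input. Each of the at most $2k+2$ sets $X_t$ takes $k$ scans: pick the cheapest remaining element $p$ times, or discard the dearest $m-p$ times. The total is $O(k^2m)$. Linear-time selection finds each $X_t$ in $O(m)$ time, which gives $O(km)$. □

This completes the proof of the main theorem. The next result is a by-product and is used nowhere else. It exploits the fact that $T$ consists of consecutive bounds. We have not seen this running time in the literature.

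**Theorem 2.** *Problem ROB1 can be solved in $O(m+k\log k)$ time.*

*Proof.* We implement Algorithm 1 in two stages.

*Fixing elements.* Suppose $k=p$. An element that owns none of the first $3k+1$ entries of the list has $w_e^-\ge\max T$, so $c_e(t)=w_e^+-t$ on $T$. All such elements, except $k$ with the smallest $w_e^+$, can be left out of every $X_t$.

Otherwise $k=m-p$. An element that owns none of the last $3k+1$ entries has $w_e^+\le\min T$, so $c_e(t)=w_e^--t$ on $T$. All such elements, except $k$ with the largest $w_e^-$, can be put into every $X_t$.

In both cases the fixed elements contribute zero to $H$ on $T$, and linear-time selection finds them, and $T$, in $O(m)$ time. We remove them and sort the bounds of the at most $4k+1$ elements that remain.

*Sweeping.* We run through $T$ in increasing order, maintaining a cheapest set $X$ of the required size among the remaining elements. The first such set is found by selection. Let $t<t'$ be consecutive values in $T$, and call $e$ *active* if $[t,t']\subseteq[w_e^-,w_e^+]$. No bound lies strictly between $t$ and $t'$. Hence active costs fall by $2(t'-t)$ in this step, and inactive costs fall by $t'-t$.

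Using the costs at $t'$, exchange the cheapest active element outside $X$ with the dearest inactive element in $X$, as long as both exist and the former is strictly cheaper. Two properties hold throughout:

- $X$ contains a cheapest part of the active elements and a cheapest part of the inactive elements.
- No active element in $X$ is dearer than an inactive element outside $X$.

Both hold initially because $X$ was optimal at $t$. An exchange preserves the first by the choice of the pair. It preserves the second because the exchanged elements become the dearest active element in $X$ and the cheapest inactive element outside $X$. Together with the stopping rule, the two properties show that the final $X$ is optimal at $t'$.

An element enters $X$ only while active and leaves only while inactive. Its active steps are consecutive, so it enters at most once. The whole sweep therefore makes $O(k)$ exchanges.

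Keep four heaps, according to activity and membership in $X$. The key of $e$ is the constant term of the affine function $c_e$ on the current step, namely $w_e^+$, $w_e^++w_e^-$ or $w_e^-$. Its key and activity change only when the sweep passes one of its two bounds. Thus $O(k)$ heap operations suffice, and they take $O(k\log k)$ time. On each step $H(X,\cdot)$ is affine, and its two coefficients are updated in constant time per exchange and per bound passed. This gives all the values $H(X_t,t)$, and one more selection recovers $X_t$ for the best $t$. □

## 4. The case of finitely many scenarios

In **Problem ROB2**, the set $SS$ is finite and listed explicitly.

**Theorem 3** (Averbakh [2]). *Two scenarios suffice to make Problem ROB2 NP-hard.*

*Proof.* The following form of PARTITION is NP-complete [6, problem SP12]: given $2n$ positive integers $a_e$, $e\in E$, with sum $2K$, decide whether some $n$ of them have sum $K$.

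Take $p=n$ and the two scenarios $a=(a_e)$ and $-a$. Let $L$ be the sum of the $n$ smallest integers, so that the $n$ largest have sum $2K-L$. For every $X\in A$,

$$Z(X)=\max\{F(a,X)-L,\ \ 2K-L-F(a,X)\}=K-L+|F(a,X)-K|.$$

The minimum of $Z$ is therefore $K-L$ exactly when the required $n$ integers exist. □

**Corollary 1** (Averbakh [2]). *Problem ROB is NP-hard when $SS$ is a polytope given by linear constraints.*

*Proof.* Replace the two scenarios above by the segment joining them. Each difference $F(S,X)-F(S,Y)$ is linear in $S$ and attains its maximum at an end of the segment, so $Z$ is unchanged. □

## 5. Conclusion

Under interval uncertainty, the worst-case regret of a selection is the least of at most $2k+2$ functions, each of which charges the elements separately. Polynomial solvability follows by minimizing each function in turn. The argument depends on the weights varying independently, since equality in (2) is obtained by moving each weight to a prescribed end of its interval. Corollary 1 shows that the problem is NP-hard without this independence, even when the scenarios form a segment.
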